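\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[left=1.25in,right=1.25in,top=1in]{geometry}
\newtheorem{remark}{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Ob}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{d_{\rm TV}}

\title{Full states and adaptive refinement: exponential separations in operator learning for Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The adaptive operator learning method of Gao, Yan and Zhou makes two choices: the surrogate is trained on full PDE states, and it is refined in cycles at greedily selected inputs. We prove that these choices suffice for a broad class of nonlinear problems, and that in general neither can be dropped. Cost is measured by the number of exact forward solves. Consider a stable PDE given by an unknown pointwise Lipschitz relation among finitely many bounded quantities. A greedy rule that compares predicted states point by point approximates the posterior in total variation after polynomially many solves, independently of the prior and of the parameter dimension. A polynomial bound also holds for strongly monotone Darcy flow with measurable coefficients and parameters in a H\"older ball. We then study two-species reaction--diffusion systems with a small Lipschitz constant, one observed species, a Mat\'ern prior, noise level $\sigma$ and worst-case data. Here $O(\sigma^{-6})$ solves in $O(\log(1/\sigma))$ cycles suffice. In contrast, one approximate posterior sample costs more than $\exp(\sigma^{-c})$ solves for every method with at most $c\log(1/\sigma)$ cycles, and for every method that sees only the observed species and its derivatives. For this class, the optimal uniform error of deterministic methods with $n$ solves is of order $n^{-1/3}$, and reaching it takes $\Theta(\log n)$ cycles.
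\end{abstract}

\begin{keywords}
Operator learning, Bayesian inverse problems, adaptive sampling, query complexity.
\end{keywords}

\section{Introduction}
In a Bayesian inverse problem governed by a partial differential equation (PDE), each evaluation of the likelihood requires a forward solve \cite{Stuart}. When the solver is an expensive black box, it is common to replace it by a learned surrogate such as DeepONet \cite{Lu}. The training data also come from the solver. The basic question is therefore how many solves are needed before the surrogate posterior can be trusted.

Earlier adaptive methods refine an approximation of the \textit{parameter-to-observation} map near the posterior \cite{LM,Conrad,Cleary}; see \cite{RDH} for a review. Gao, Yan and Zhou \cite{GYZ} learn the \textit{parameter-to-state} map instead. They alternate posterior computation with retraining, and select new inputs greedily so that the predicted outputs are well separated. A recent development of this approach is \cite{Wang}. In the experiments of \cite{GYZ}, training on the prior is enough for in-distribution data, while out-of-distribution data require several cycles. Their convergence theorem concerns linear maps and assumes a surrogate that is already accurate everywhere. It leaves open whether refinement converges for nonlinear problems, how many cycles it needs, and whether states offer any real advantage over observations.

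General complexity theory does not suggest a positive answer. Lipschitz and $C^k$ operators cannot be learned at algebraic rates \cite{KLM,BFN}, and on convex symmetric classes adaptivity improves the deterministic worst-case error by at most a factor of two \cite{Novak}. Algebraic rates are known for holomorphic operators \cite{BFN}, including out-of-distribution bounds \cite{ABW}. Much faster rates are known for linear elliptic solution operators \cite{SO,BHT,GO}. The operators considered below are neither holomorphic nor linear. Our lower bounds show that for them no training set of polynomial size, if fixed in advance, can give a guarantee for all data.

We use the fact that a PDE is a \textit{local} relation. A new solution need not be close to any earlier solution. It is enough that, at most points $x$, it is close to some earlier solution, which may depend on $x$. This replaces one covering problem in infinite dimensions by many low-dimensional ones, and each full state contributes to all of them. Our main contributions are as follows.
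\begin{itemize}
\item We give a computable error indicator and a greedy algorithm of the type used in \cite{GYZ}. Under local covering and stability assumptions, it approximates the posterior after an explicit number of solves. The prior is arbitrary, and no initial guess or unimodality is needed (Theorem~\ref{thm:conv}). Under a further contraction assumption, logarithmically many cycles suffice (Theorem~\ref{thm:cycles}).
\item We obtain polynomial bounds for strongly monotone Darcy flow on H\"older balls (Theorem~\ref{thm:darcy}) and for semilinear heat equations with bounded Lipschitz sources (Corollary~\ref{cor:heat}).
\item For the reaction--diffusion class of Section~\ref{sec:rd}, we show that removing either full states or repeated refinement raises the worst-case cost of posterior sampling from polynomial to exponential in a power of $1/\sigma$. Polynomial cost requires $\Theta(\log(1/\sigma))$ cycles. This is our main result (Theorem~\ref{thm:main}).
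\item For the same class, the greedy algorithm attains the optimal uniform error among deterministic methods, with the optimal order of cycles (Theorem~\ref{thm:minimax}).
\end{itemize}

Several ingredients have precedents. Minimizing a distance to local data comes from data-driven mechanics \cite{KO}, and locality is used for learning solution operators in \cite{Jiao}. For a single site, our counting lemma is a nearest-neighbor estimate as in \cite{KP}. Its use for exploration resembles learning in factored Markov decision processes \cite{KK}. Likelihood envelopes go back to adaptive rejection sampling \cite{GW}. We iterate Caccioppoli's inequality in the spirit of \cite{BH}, and we reveal one hidden layer per cycle as in Nemirovski's lower bound for parallel optimization \cite{Nem}.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:frame} presents the framework and its convergence analysis. Section~\ref{sec:ex} treats three examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

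\section{Background}\label{sec:back}
We first recall the inverse problem and then specify how cost is counted.

\subsection{Infinite-dimensional Bayesian inverse problems}
Consider a system
\begin{equation}\label{eq:pde}
\mathcal H(u;m)=0\ \text{ in }\Omega,\qquad \mathcal B(u;m)=0\ \text{ on }\partial\Omega,
\end{equation}
with solution operator $\F:\M\to\U$, where $\U$ is a subset of a normed space. The data are $y=\G(m)+\eta\in\R^{N_y}$, with $\G=\Ob\circ\F$ and $\eta\sim\mathcal N(0,\Sigma)$. Write $\|\cdot\|_\Sigma=\|\Sigma^{-1/2}\cdot\|$. A prior $\nu_0$ gives the posterior
\[
\nu(dm)\propto\exp\big(-\tfrac12\|y-\G(m)\|_\Sigma^2\big)\,\nu_0(dm).
\]
We assume that there are known constants $K_\Ob$ and $R_y\ge1$ such that
\[
\|\Ob v-\Ob v'\|_\Sigma\le K_\Ob\|v-v'\|,\qquad \sup_{m\in\M}\|y-\G(m)\|_\Sigma\le R_y .
\]
Total variation distance is $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

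\subsection{Surrogates and their cost}
The learner knows a class of equations containing \eqref{eq:pde}, but not the equation itself. A \textit{solve} at an input $m$ returns $\F(m)$ exactly. A \textit{cycle} is a batch of solves whose inputs are all chosen before any of its answers is seen. We count solves and cycles, and place no restriction on other computation. The training set is $\D=\{(m_j,\F(m_j))\}_j$. Replacing $\F$ by a surrogate $\widehat\F$ gives the surrogate posterior $\widehat\nu$. All functions of $m$ below are assumed measurable.

\section{Adaptive operator learning framework}\label{sec:frame}

\subsection{A pointwise indicator of the model error}
Let $(X,\mu)$ be a probability space of \textit{sites}, and let $(E,|\cdot|)$ be a separable normed space. Fix $1\le p<\infty$. A known map $J$ assigns to each $(m,v)\in\M\times\U$ a function $J(m,v)\in L^p(X;E)$. We call $z(m)=J(m,\F(m))$ the \textit{local state}. The simplest example is $X=\Omega$ and $J(m,v)(x)=(m(x),v(x))$.

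For $z\in L^p(X;E)$ and a finite nonempty set $S$ of such functions, define
\begin{equation}\label{eq:rho}
\rho(z;S)=\Big(\int_X\min_{z'\in S}|z(x)-z'(x)|^p\,\mu(dx)\Big)^{1/p}.
\end{equation}
The minimum is taken \textit{inside} the integral. We abbreviate $\rho(z;\D)=\rho(z;\{z(m_j)\}_j)$. Computing this quantity requires the full training states.

\begin{assumption}[Local covering]\label{as:cover}
There are sets $Z_x\subset E$ of diameter at most $B$ such that, for each $m$, $z(m)(x)\in Z_x$ for almost every $x$. For each $r>0$, every $Z_x$ is covered by at most $N(r)$ sets of diameter at most $r$. The function $N$ is nonincreasing and may take the value $\infty$.
\end{assumption}

\begin{definition}\label{def:rule}
Fix $\epsilon>0$. A \textit{local rule} with constant $\Lambda$ computes from each nonempty $\D$ a surrogate $\F_\D$ and an indicator $e_\D$ such that
\begin{equation}\label{eq:rule}
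\|\F(m)-\F_\D(m)\|\le e_\D(m)\le\Lambda\,\rho(z(m);\D)+\epsilon/2\qquad\text{for all }m\in\M .
\end{equation}
Its predicted local state is $\widehat z_\D(m)=J(m,\F_\D(m))$.
\end{definition}

Stability of the equation provides such a rule.

\begin{lemma}\label{lem:rule}
Let Assumption~\ref{as:cover} hold, let $\U$ be separable, and let $J(m,\cdot)$ be continuous. Suppose that for all $m\in\M$, $v\in\U$ and measurable $z$ with $z(x)\in Z_x$ almost everywhere,
\begin{equation}\label{eq:stab}
\|v-\F(m)\|\le\Lambda\|J(m,v)-z\|_{L^p}.
\end{equation}
Then there is a local rule with constant $\Lambda$ that uses only $J$, $\U$, $\Lambda$ and $\D$.
\end{lemma}
\begin{proof}
At each $x$, let $z(x)$ be the point $z(m_j)(x)$ nearest to $J(m,v)(x)$, with ties broken by the index. Then \eqref{eq:stab} gives
\begin{equation}\label{eq:cert}
\|v-\F(m)\|\le\Lambda\,\rho(J(m,v);\D)\qquad\text{for all }v\in\U.
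\end{equation}
Fix a dense sequence in $\U$. Let $\F_\D(m)$ be its first element at which the right side of \eqref{eq:cert} is within $\epsilon/2$ of its infimum, and let $e_\D(m)$ be the value there. The infimum is at most the value at $v=\F(m)$. This proves \eqref{eq:rule}.
\end{proof}

To see the scope of the lemma, suppose that \eqref{eq:pde} reads $H(x,J(m,u)(x))=0$ on $X=\Omega\cup\partial\Omega$, where $J\in\R^q$ lists the values and derivatives that occur. Give $\R^q$ the maximum norm. Suppose that
\begin{equation}\label{eq:pointwise}
\operatorname{Lip}H(x,\cdot)\le L,\qquad |z(m)|\le B/2,\qquad \|v-\F(m)\|\le L'\|H(\cdot,J(m,v))\|_{L^p}.
\end{equation}
Take $Z_x=\{z:|z|\le B/2,\ H(x,z)=0\}$. Then \eqref{eq:stab} holds with $\Lambda=LL'$, and $N(r)\le(2B/r)^q$ for $r\le B$. The function $H$ is unknown and need only be measurable in $x$. The order and type of the equation play no further role.

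\begin{remark}
Inequality \eqref{eq:cert} holds for every $v\in\U$, so it also certifies the output of a neural operator. Its right side is a training loss that needs no solve at $m$. A network that minimizes this loss to within $\epsilon/2$ is a local rule. We do not analyze that optimization.
\end{remark}

\subsection{From model error to posterior error}
An error that is small under $\widehat\nu$ does not exclude a mode that the surrogate has missed. We therefore test the surrogate under an inflated posterior. Suppose $\|\F(m)-\widehat\F(m)\|\le e(m)$, and set
\[
r^\pm(m)=\big(\|y-\Ob\widehat\F(m)\|_\Sigma\pm K_\Ob\,e(m)\big)_+,\qquad
\nu^+(dm)=\frac1{Z^+}\exp\big(-\tfrac12r^-(m)^2\big)\nu_0(dm),
\]
where $Z^+$ is the normalizing constant. Sampling from $\nu^+$ requires no solves.

\begin{lemma}\label{lem:post}
If $0<\tau<1$ and $\epsilon\le\tau/(4K_\Ob R_y)$, then $\TV(\nu,\widehat\nu)\le\tau+\nu^+\{e>\epsilon\}$.
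\end{lemma}
\begin{proof}
The true and surrogate misfits both lie in $[r^-,r^+]$. Hence $\nu$ and $\widehat\nu$ both dominate the measure
\[
(Z^+)^{-1}\exp\big(-\tfrac12(r^+)^2\big)\nu_0=\exp\big(-\tfrac12[(r^+)^2-(r^-)^2]\big)\nu^+ .
\]
Where $e\le\epsilon$, we have $r^+-r^-\le2K_\Ob\epsilon$ and $r^+\le R_y+2K_\Ob\epsilon\le2R_y$. There $\frac12[(r^+)^2-(r^-)^2]\le\tau$. The common minorant thus has mass at least $(1-\tau)\nu^+\{e\le\epsilon\}$, which proves the claim.
\end{proof}

\subsection{Algorithm summary}
Algorithm~\ref{alg} follows the outline of \cite{GYZ} with two changes. Predictions are compared by \eqref{eq:rho} rather than by a global norm, and the stopping test uses $e_\D$. The candidates may be posterior samples, the particles of a Kalman method, or all of $\M$.

\begin{algorithm}[ht]
\caption{Adaptive operator learning with pointwise greedy sampling}\label{alg}
\begin{algorithmic}[1]
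\Require a local rule, a nonempty set $\D_0$, a tolerance $\epsilon$, a batch limit $1\le Q\le\infty$, thresholds $\delta_t>0$
\For{$t=0,1,2,\ldots$}
\State Build $\F_t,e_t,\widehat z_t$ from $\D_t$, and choose a candidate set $\Gamma_t\subset\M$.
\State If $e_t\le\epsilon$ on $\Gamma_t$, \textbf{return} $\F_t$.
\State Pick $m_1\in\Gamma_t$ with $e_t(m_1)>\epsilon$, and set $j=1$.
\While{$j<Q$ and some $m\in\Gamma_t$ has $\rho\big(\widehat z_t(m);\{\widehat z_t(m_i)\}_{i\le j}\big)>\delta_t$}
\State Set $m_{j+1}=m$ and increase $j$ by one.
\EndWhile
\State Solve at $m_1,\ldots,m_j$ and add the results to $\D_t$ to form $\D_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis in the nonlinear case}
For $\delta>0$ define
\[
n_*(\delta)=1+(\delta/2)^{-p}\int_{\min\{\delta/2,B\}}^Bp\,r^{p-1}N(r)\,dr .
\]
If $N(r)\le(2B/r)^q$ and $\delta\le B$, then $n_*(\delta)\le C_{p,q}(B/\delta)^{\max\{p,q\}}$, with an extra factor $\log(2B/\delta)$ when $p=q$.

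\begin{lemma}\label{lem:count}
Let $z_1,\ldots,z_n$ be measurable, with $z_j(x)\in Z_x$ almost everywhere. Put $\rho_j=\rho(z_j;\{z_i\}_{i<j})$. For $0<r_0\le B$,
\begin{equation}\label{eq:count}
\sum_{j=2}^n\rho_j^p\le(n-1)r_0^p+\int_{r_0}^Bp\,r^{p-1}N(r)\,dr .
\end{equation}
In particular, if $\rho_j>\delta$ for all $j\ge2$, then $n\le n_*(\delta)$.
\end{lemma}
\begin{proof}
Let $d_j(x)=\min_{i<j}|z_j(x)-z_i(x)|$. The points $z_j(x)$ with $d_j(x)>r$ are pairwise more than $r$ apart, so there are at most $N(r)$ of them. Also
\[
d_j(x)^p\le r_0^p+\int_{r_0}^Bp\,r^{p-1}\mathbf 1\{d_j(x)>r\}\,dr .
\]
Summing over $j$ and integrating over $x$ gives \eqref{eq:count}. For the last claim, if $\delta\ge B$ then $n=1$. Otherwise take $r_0=\delta/2$ and use $\delta^p-r_0^p\ge r_0^p$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:cover} hold and use a local rule. For any choice of candidates, Algorithm~\ref{alg} stops after at most $n=n_*(\epsilon/(2\Lambda))$ refinement cycles. With $Q=1$ it uses at most $n$ solves beyond $\D_0$. If $0<\tau<1$ and $\epsilon\le\tau/(4K_\Ob R_y)$, the returned surrogate has the following properties, for any prior.
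\begin{enumerate}
\item[(a)] If each $\Gamma_t$ consists of $K$ independent draws from the current inflated posterior $\nu_t^+$, then $\TV(\nu,\widehat\nu)\le2\tau$ with probability at least $1-(n+1)\exp(-K\tau)$.
\item[(b)] If $\Gamma_t=\M$, then $\sup_m\|\F(m)-\widehat\F(m)\|\le\epsilon$ and $\TV(\nu,\widehat\nu)\le\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m^t$ be the first input selected in cycle $t$. By \eqref{eq:rule}, $\rho(z(m^t);\D_t)>\epsilon/(2\Lambda)$. Since $\D_t$ contains the solves at $m^0,\ldots,m^{t-1}$, Lemma~\ref{lem:count} applies to the sequence $z(m^t)$ and bounds its length by $n$.

For (a), condition on $\D_t$. If $\nu_t^+\{e_t>\epsilon\}>\tau$, the stopping test passes with probability at most $(1-\tau)^K$. There are at most $n+1$ tests, so a union bound and Lemma~\ref{lem:post} give (a). In case (b), the final indicator is at most $\epsilon$ everywhere, and Lemma~\ref{lem:post} applies directly.
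\end{proof}

For equations satisfying \eqref{eq:pointwise}, the number of solves is thus of order $(\Lambda BK_\Ob R_y/\tau)^{\max\{p,q\}}$, up to a logarithm. It involves neither the dimension of $\M$ nor the model evidence. To reduce the number of cycles, we need predicted states to be a good guide to true ones.

\begin{assumption}[Contraction]\label{as:contr}
The predicted states $\widehat z_\D(m)$ also take values in the sets $Z_x$ almost everywhere. For some $\kappa<1/4$ and all $\D$ and $m$,
\[
\|\widehat z_\D(m)-z(m)\|_{L^\infty}\le\kappa\,\rho(z(m);\D).
\]
\end{assumption}

\begin{theorem}\label{thm:cycles}
Let Assumptions~\ref{as:cover} and \ref{as:contr} hold, with $\epsilon\le\Lambda B$. Take $\Gamma_t=\M$, $Q=\infty$ and $\delta_t=2^{-t}B$. Then cycle $t$ uses at most $n_*(2^{-t}B)$ solves. The number of refinement cycles is at most
\[
\Big\lceil\log_2\frac{4\Lambda B}{(1-4\kappa)\epsilon}\Big\rceil .
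\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:count}, applied to the predicted states, bounds the batch size. When the inner loop ends, $\rho(\widehat z_t(m);\{\widehat z_t(m_i)\}_i)\le\delta_t$ for every $m$. Let $E_t=\sup_m\rho(z(m);\D_t)$. By Assumption~\ref{as:contr}, almost everywhere on $X$,
\[
|z(m)-z(m_i)|\le|\widehat z_t(m)-\widehat z_t(m_i)|+2\kappa E_t .
\]
Take the minimum over $i$, the $L^p$ norm, and the supremum over $m$. This gives $E_{t+1}\le\delta_t+2\kappa E_t$. Since $E_0\le B$, induction yields $E_t\le2^{1-t}B/(1-4\kappa)$. By \eqref{eq:rule}, the algorithm stops once $\Lambda E_t\le\epsilon/2$.
\end{proof}

\section{Examples and optimality}\label{sec:ex}
We consider nonlinear classes modeled on the three benchmarks of \cite{GYZ}. Throughout, $\Omega=(0,1)^d$, and $\D_0$ consists of one solve, which counts as a cycle.

\subsection{Example 1: Darcy flow}
Write $Du=(u,\nabla u)$. Let $\F(m)=u\in H_0^1(\Omega)$ solve
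\begin{equation}\label{eq:darcy}
\int_\Omega a(x,m(x),Du)\cdot D\psi\,dx=0\qquad\text{for all }\psi\in H_0^1(\Omega).
\end{equation}
The unknown law $a:\Omega\times[-R,R]\times\R^{1+d}\to\R^{1+d}$ is measurable in $x$. For $w=(w_0,\bar w)$ and $w'=(w_0',\bar w')$ in $\R\times\R^d$, it satisfies
\begin{equation}\label{eq:law}
\begin{gathered}
|a(x,\xi,0)|\le L,\qquad
\big(a(x,\xi,w)-a(x,\xi,w')\big)\cdot(w-w')\ge L^{-1}|\bar w-\bar w'|^2,\\
|a(x,\xi,w)-a(x,\xi',w')|\le L|w-w'|+L|\xi-\xi'|(1+|w'|).
\end{gathered}
\end{equation}
This includes $-\nabla\cdot(e^mA(x)\nabla u)=f(x)$ with unknown bounded $f$ and unknown bounded, uniformly elliptic $A$. In that case $L$ grows like $e^R$. The flux is not part of the returned state, and solutions need not have second derivatives, so \eqref{eq:pointwise} is unavailable. We use small patches as sites instead.

\begin{theorem}\label{thm:darcy}
Assume \eqref{eq:law}. Let $\M$ be the ball of radius $R\ge1$ in $C^{0,\beta}(\overline\Omega)$, with $0<\beta\le1$, and let $0<\epsilon\le1/2$. Algorithm~\ref{alg}, applied to mollified inputs with $Q=1$ and $\Gamma_t=\M$, yields
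\[
\sup_{m\in\M}\|\F(m)-\widehat\F(m)\|_{H^1}\le\epsilon
\]
after at most $(R/\epsilon)^C$ solves, where $C$ depends only on $d,\beta,L$.
\end{theorem}

The proof is in Appendix~\ref{app:darcy}. By Lemma~\ref{lem:post} with $e\equiv\epsilon$, this one surrogate serves every prior supported in $\M$, and all data and sensors with $4K_\Ob R_y\epsilon\le\tau$.

\subsection{Example 2: The heat source problem}
In the remaining examples the parameter enters through $[m]=\max\{-1,\min\{1,m\}\}$, and $\M=L^2(\Omega)$. Finite-dimensional local states carry the maximum norm. Both examples have the form
\begin{equation}\label{eq:semi}
u=\K f(\cdot,[m],u),\qquad u:X\to\R^k .
\end{equation}
Here $\K:L^p(X)\to L^\infty(X)$ is a known injective bounded linear operator, acting componentwise.

\begin{lemma}\label{lem:semi}
Let $f$ be measurable in $x$, bounded by $L$, and $\lambda$-Lipschitz in its other arguments, with $\lambda\|\K\|\le1/10$. Take $J(m,v)=([m],v)$ and the supremum norm on states. There is a local rule with $\Lambda=1$ for which Assumptions~\ref{as:cover} and \ref{as:contr} hold, with $\kappa=2/9$, $B=2\max\{1,L\|\K\|\}$ and $N(r)\le(2B/r)^{k+1}$ for $r\le B$.
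\end{lemma}
\begin{proof}
Write $z_j=z(m_j)$. Since $\K$ is injective, the training states determine $f(x,z_j(x))$ almost everywhere. Define each component of $\widehat f$ by
\[
\widehat f_i(x,z)=\min_j\{f_i(x,z_j(x))+\lambda|z-z_j(x)|\},
\]
truncated to $[-L,L]$. Then $\widehat f$ is $\lambda$-Lipschitz and $|f-\widehat f|(x,z)\le2\lambda\min_j|z-z_j(x)|$.

By the contraction principle, \eqref{eq:semi} has unique solutions $u$ for $f$ and $\widehat u=:\F_\D(m)$ for $\widehat f$. Both are bounded by $L\|\K\|$, so we may take $Z_x=[-B/2,B/2]^{k+1}$. Let $z=([m],u)$ and $\widehat z=([m],\widehat u)$. Inserting either $\widehat f(\cdot,z)$ or $f(\cdot,\widehat z)$ into $f(\cdot,z)-\widehat f(\cdot,\widehat z)$ gives
\[
\|u-\widehat u\|_\infty\le\tfrac1{10}\|u-\widehat u\|_\infty+\tfrac15\min\{\rho(z;\D),\rho(\widehat z;\D)\}.
\]
Hence $\|u-\widehat u\|_\infty\le\kappa\min\{\rho(z;\D),\rho(\widehat z;\D)\}$. Set $e_\D(m)=\kappa\rho(\widehat z;\D)$. By the triangle inequality, $e_\D(m)\le\kappa(1+\kappa)\rho(z;\D)\le\rho(z;\D)$.
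\end{proof}

For evolution equations, no smallness of the Lipschitz constant is needed.

\begin{corollary}\label{cor:heat}
Let $\partial_su-\Delta u=f(x,s,[m(x)],u)$ in $\Omega\times(0,1)$, with zero initial and Dirichlet data. Suppose the unknown measurable $f$ is bounded by $L$ and $L$-Lipschitz in its last two arguments. Let $p>\max\{2,1+d/2\}$ and $0<\epsilon\le1/2$. Then Algorithm~\ref{alg} attains $\sup_m\|\F(m)-\widehat\F(m)\|_\infty\le\epsilon$ with at most $C\epsilon^{-p}$ solves in $\log_2(1/\epsilon)+C$ cycles, where $C=C(d,p,L)$.
\end{corollary}
\begin{proof}
The function $w=e^{-\gamma s}u$ solves \eqref{eq:semi} with $\K=(\partial_s-\Delta+\gamma)^{-1}$ and source $e^{-\gamma s}f(x,s,[m],e^{\gamma s}w)$. This source obeys the same bounds as $f$. With $p'=p/(p-1)$, the heat kernel estimate and H\"older's inequality give
\[
\|\K\|\le C\Big(\int_0^1\big(e^{-\gamma s}s^{-d/(2p)}\big)^{p'}ds\Big)^{1/p'}.
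\]
This is finite and tends to zero as $\gamma\to\infty$. Fix $\gamma$ with $L\|\K\|\le1/10$, and apply Lemma~\ref{lem:semi} and Theorem~\ref{thm:cycles} with tolerance $e^{-\gamma}\epsilon$. The bounds on the batch sizes form a geometric series.
\end{proof}

\subsection{Example 3: The reaction--diffusion problem}\label{sec:rd}
Let $d\le3$ and consider two species $u=(u^{(1)},u^{(2)})$ with
\begin{equation}\label{eq:rd}
u-\Delta u=f(x,[m],u)\ \text{ in }\Omega,\qquad\partial_{\mathbf n}u=0\ \text{ on }\partial\Omega .
\end{equation}
The operator $\K=(1-\Delta)^{-1}$ preserves positivity, constants and integrals. It maps $L^2(\Omega)$ to $C(\overline\Omega)$, with norm $c_d\ge1$. Put $\lambda=1/(10c_d)$. Let $\mathfrak F$ be the class of all $f:\Omega\times[-1,1]\times\R^2\to[-1,1]^2$ that are measurable in $x$ and $\lambda$-Lipschitz in the other arguments.

The observations are $\G_i(m)=\int u^{(1)}\,do_i$, $1\le i\le N_y$, for fixed probability measures $o_i$ on $\overline\Omega$. Point sensors are allowed. The noise covariance is $\sigma^2$ times the identity. The prior is $\nu_0=\mathcal N(0,(\tau_0^2-\Delta)^{-\alpha})$, with the Neumann Laplacian, $\tau_0>0$ and $\alpha>d/2$.

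A method knows all of this, including $y$, but not $f$. It may be randomized, has fixed budgets of solves and cycles, and outputs a parameter. We say that it \textit{succeeds} if, for every $f\in\mathfrak F$ and $y\in[-1,1]^{N_y}$, the law of its output is within total variation distance $1/2$ of $\nu$.

\begin{theorem}\label{thm:main}
There are $c,C,\sigma_0>0$, depending only on $d,\alpha,\tau_0,N_y$, such that the following hold for $\sigma<\sigma_0$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg}, followed by one draw from $\widehat\nu$, succeeds with at most $C\sigma^{-6}$ solves in at most $C\log(1/\sigma)$ cycles.
\item[(ii)] Every successful method with at most $c\log(1/\sigma)$ cycles needs more than $\exp(\sigma^{-c})$ solves, even though each solve returns the full state.
\item[(iii)] Suppose a solve at $m$ returns only the restriction of the map $m'\mapsto u^{(1)}(m')$ to the ball $\|m'-m\|_{L^2}\le1/(4c_d)$. Then every successful method needs more than $\exp(\sigma^{-c})$ solves, however many cycles it uses.
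\end{enumerate}
In (ii) and (iii), the hard data are the exact observations of a bounded piecewise constant parameter.
\end{theorem}

The information in (iii) determines $\G(m)$ and all its derivatives that exist. Part (iii) therefore covers parameter-to-observation surrogates, Kalman methods and adjoint-based samplers that access the model only through $\G$ and its derivatives. Part (ii) covers every offline surrogate, whatever its architecture or training distribution.

For learning the operator itself, the number of solves can be determined up to constants. Let $\mathcal E(n,I)$ be the infimum of
\[
\sup_{f\in\mathfrak F}\ \sup_{m\in L^2(\Omega)}\|\F(m)-\widehat\F(m)\|_\infty
\]
over deterministic methods that use at most $n$ full-state solves in at most $I$ cycles.

\begin{theorem}\label{thm:minimax}
Let $b=3+8/\lambda$. There are $c,C>0$, depending only on $d$, such that for all $n,I\ge1$,
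\[
c\,(n^{-1/3}+b^{-I})\le\mathcal E(n,I)\le C\,(n^{-1/3}+2^{-I}).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:rd}. In particular, with a bounded number of cycles the uniform error does not tend to zero as $n\to\infty$.

\begin{remark}
For in-distribution data one cycle is enough. Let $\D$ consist of $n$ independent prior samples, and let $m$ be another. For independent samples $\mathbb E\rho_j^2$ is nonincreasing in $j$. Thus \eqref{eq:count} with $r_0=n^{-1/3}$, together with the proof of Lemma~\ref{lem:semi}, gives $\mathbb E\|\F(m)-\F_\D(m)\|_\infty^2\le Cn^{-2/3}$. Now let $y$ be generated from the prior model. Given $\D$, the mean of $\TV(\nu,\widehat\nu)$ over $y$ is at most twice the distance between the two joint laws of $(m,y)$. Hence
\[
\mathbb E\,\TV(\nu,\widehat\nu)\le\mathbb E\|\G(m)-\Ob\F_\D(m)\|_\Sigma\le C\sigma^{-1}n^{-1/3}.
\]
With Theorem~\ref{thm:main}(ii), this proves for the class $\mathfrak F$ a contrast of the kind observed numerically in \cite{GYZ}.
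\end{remark}

\section{Conclusion}\label{sec:con}
For the stable local equations treated here, greedy refinement on full states approximates nonlinear posteriors with polynomially many solves. The reaction--diffusion example shows that full states and repeated refinement can both be indispensable.

The results count exact solves. They do not bound the cost of evaluating the surrogate, searching the candidates or sampling $\widehat\nu$. We do not claim that the exponents in Theorems~\ref{thm:darcy} and \ref{thm:main} are sharp. Theorem~\ref{thm:main}(iii) uses an unobserved species, and we have not proved it for a scalar equation. It is also open whether logarithmically many cycles suffice without Assumption~\ref{as:contr}, in particular for the class \eqref{eq:law}.

\appendix
\section{Proof of Theorem~\ref{thm:darcy}}\label{app:darcy}
Constants in this appendix depend only on $d,\beta,L$. Let $\mathcal A_m:H_0^1\to H^{-1}$ be the operator in \eqref{eq:darcy}. By \eqref{eq:law} and Poincar\'e's inequality, it is Lipschitz and strongly monotone. Hence $\F$ is well defined and, in the $H^1$ norm,
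\begin{equation}\label{eq:mono}
\|\F(m)\|\le C,\quad\|v-\F(m)\|\le C\|\mathcal A_mv\|_{H^{-1}},\quad\|\F(m)-\F(m')\|\le C\|m-m'\|_\infty .
\end{equation}
States are extended by zero outside $\Omega$.

\textit{Step 1: mollification.} Extend $m$ to $\R^d$ by nearest-point projection onto $\overline\Omega$. Let $m^\ell$ be its convolution with a smooth probability kernel supported in the ball of radius $\ell$. Then $|m^\ell|\le R$ and $\|m-m^\ell\|_\infty\le R\ell^\beta$. The derivatives of $m^\ell$ of order $j$ are bounded by $C_jR\ell^{-j}$.

Let $\ell=2^{-k}$ be the largest dyadic number with $\ell^\beta\le c_0\epsilon/R$, where $c_0$ is a small constant. Then $\ell\le c_0$, $\ell\le\epsilon$, $R\le1/\ell$, and $\|\F(m)-\F(m^\ell)\|\le\epsilon/2$. It suffices to learn $m\mapsto\F(m^\ell)$ to accuracy $\epsilon/2$ with $\ell^{-C}$ solves.

\textit{Step 2: sites and stability.} Put $h=\ell^3$ and $Q_x(r)=x+(-r,r)^d$. Let $X=h\mathbb Z^d\cap\overline\Omega$ with the uniform measure, and take $p=1$. Let $J(m,v)(x)$ be the restriction of $(m^\ell,v)$ to $Q_x(h)$, translated to the origin. We measure its first component in the supremum norm and its second in $H^1$, and add the two. Let $Z_x$ be the set of values $z(m)(x)=J(m,\F(m^\ell))(x)$, $m\in\M$. Its diameter is at most $B=C/\ell$.

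Let $\{\chi_x\}$ be the partition of unity by multilinear hat functions. Consider a selection $z(x)=z(m_x)(x)$, and put $u_x=\F(m_x^\ell)$. Since each $u_x$ solves its own equation,
\[
\langle\mathcal A_{m^\ell}v,\psi\rangle=\sum_{x\in X}\int_\Omega\big(a(\cdot,m^\ell,Dv)-a(\cdot,m_x^\ell,Du_x)\big)\cdot D(\chi_x\psi).
\]
By \eqref{eq:law} and \eqref{eq:mono}, the difference in parentheses has $L^2(Q_x(h)\cap\Omega)$ norm at most $C|J(m,v)(x)-z(x)|$. Moreover $\|\chi_x\psi\|_{H^1}\le Ch^{-1}\|\psi\|_{H^1}$ and $|X|\le Ch^{-d}$. So \eqref{eq:stab} holds for the mollified map with $\Lambda=Ch^{-d-1}$.

By Lemma~\ref{lem:rule} and Theorem~\ref{thm:conv}, the number of solves is at most $2+2BN(\delta/2)/\delta$, where $\delta=\epsilon/(4\Lambda)\ge c\ell^{3d+4}$. We now cover each $Z_x$ by $\ell^{-C}$ sets of diameter at most $C\ell^{3d+5}$. This diameter is below $\delta/2$ when $c_0$ is small, so the theorem will follow.

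\textit{Step 3: grouping the inputs.} Fix $x$, write $Q(r)=Q_x(r)$, and put $P=3d+8$. On $Q(\ell^2)$, the function $m^\ell$ is within $CR\ell^{P+1}\le C\ell^P$ of its Taylor polynomial of degree $P$. In the variable $(\cdot-x)/\ell^2$, this polynomial has a bounded number of coefficients, each at most $C/\ell$ in size. Rounding them to multiples of $\ell^P$ splits $\M$ into $\ell^{-C}$ groups. Within a group, the mollified inputs differ on $Q(\ell^2)$ by at most $\theta=C\ell^P$.

\textit{Step 4: a Caccioppoli inequality.} Let $u,u'$ be the solutions for two inputs in one group, and put $w=u-u'$. Let $r\le\ell^2$. Choose a cutoff $0\le\chi\le1$ supported in $Q(r)$, equal to one on $Q(r/2)$, with $|\nabla\chi|\le C/r$. On $Q(r)\cap\Omega$, the difference of the two fluxes has the form $A_1+A_2$, where
\[
|A_1|\le L|Dw|,\qquad A_1\cdot Dw\ge L^{-1}|\nabla w|^2,\qquad\|A_2\|_{L^2}\le C\theta .
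\]
Test the difference of the equations with $\chi^2w$. With norms in $L^2(Q(r))$, this gives
\[
\|\chi\nabla w\|^2\le C\theta\big(\|\chi\nabla w\|+\|w\|\big)+Cr^{-1}\|w\|\big(\|\chi\nabla w\|+\|w\|+\theta\big).
\]
By Young's inequality,
\begin{equation}\label{eq:cacc}
\|w\|_{H^1(Q(r/2))}\le C\big(r^{-1}\|w\|_{L^2(Q(r))}+\theta\big).
\end{equation}

\textit{Step 5: iteration over scales.} Suppose a family of solutions from one group has diameter at most $\omega$ in $L^2(Q(r))$, where $\omega\ge\theta$. By \eqref{eq:cacc}, its differences $w$ from a fixed member satisfy
\[
\|w\|_{L^2(Q(r/2))}+r\|\nabla w\|_{L^2(Q(r/2))}\le C\omega .
\]
Rescale to a unit cube and apply Rellich's theorem. The family splits into at most $K_0$ subfamilies of diameter at most $2^{-P}\omega$ in $L^2(Q(r/2))$, where $K_0$ is independent of $r$ and $\omega$.

Start with $r=\ell^2$ and a constant $\omega_0\ge\max\{2\sup\|\F\|,\theta\ell^{-P}\}$. We may repeat the splitting $k-1$ times, because $2^{-Pj}\omega_0\ge\theta$ for $j\le k$. This produces at most $K_0^{k}\le\ell^{-C}$ families of diameter at most $C\ell^P$ in $L^2(Q(2h))$. By \eqref{eq:cacc}, their diameters in $H^1(Q(h))$ are at most $C\ell^{P-3}=C\ell^{3d+5}$. Together with Step 3, this gives the required cover. \hfill$\Box$

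\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:minimax}}\label{app:rd}

\subsection{Upper bounds}
Apply Lemma~\ref{lem:semi} with $p=k=2$, so that $n_*(\delta)\le C\delta^{-3}$ for $\delta\le B$. By Theorem~\ref{thm:cycles}, uniform accuracy $\epsilon\le1$ is reached in $\log_2(1/\epsilon)+C$ cycles. Summing the batch sizes gives at most $C\epsilon^{-3}$ solves.

For Theorem~\ref{thm:minimax}, take $\epsilon$ to be a large constant times $n^{-1/3}+2^{-I}$. If this exceeds one, use the zero surrogate. For Theorem~\ref{thm:main}(i), take $K_\Ob=\sqrt{N_y}/\sigma$ and $R_y=2\sqrt{N_y}/\sigma$. Then Theorem~\ref{thm:conv}(b) applies with $\tau=1/2$ and $\epsilon=\sigma^2/(16N_y)$.

\subsection{Two lemmas}
Partition $\Omega$ into $M^d$ equal cubes, called cells. A \textit{random sign field} is a function that is constant on each cell, with independent uniform values in $\{-1,1\}$. Let $\{\psi_k\}_{k\in\mathbb N_0^d}$ be the orthonormal cosine basis. It satisfies $|\psi_k|\le2^{d/2}$ and $-\Delta\psi_k=\pi^2|k|^2\psi_k$.

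\begin{lemma}\label{lem:cancel}
Let $s$ be a random sign field, and let $w$ be a fixed measurable function with $|w|\le1$. Then
\[
\mathbb P\{\|\K(sw)\|_\infty>1/4\}\le p_M:=C\exp(-cM^d),
\]
where $c,C>0$ depend only on $d$.
\end{lemma}
\begin{proof}
We have $\|\K(sw)\|_\infty\le2^{d/2}\sum_k(1+\pi^2|k|^2)^{-1}|\langle sw,\psi_k\rangle|$. The weights are square summable because $d\le3$, and $\|sw\|_{L^2}\le1$. By the Cauchy--Schwarz inequality, there is $N_0=N_0(d)$ such that the terms with $|k|>N_0$ contribute at most $1/8$. The other terms exceed $1/8$ in total only if one of their coefficients exceeds a positive constant depending on $d$. Each coefficient is a sum of $M^d$ independent centered variables bounded by $2^{d/2}M^{-d}$. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $f\in\mathfrak F$ and $0<\zeta\le1/4$. Suppose $m^*$ is constant on cells, $|m^*|\le1$, and $u^{(1)}(m^*)\equiv y_0$. For the data $y=(y_0,\ldots,y_0)$,
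\[
\nu\{m:\max u^{(1)}(m)\le y_0-2\zeta\}\le\exp\big((M/\zeta)^{C_1}-\zeta^2/\sigma^2\big),
\]
where $C_1\ge1$ depends only on $d,\alpha,\tau_0$.
\end{lemma}
\begin{proof}
Since $c_d\lambda=1/10$, equation \eqref{eq:semi} gives $\|u(m)-u(m^*)\|_\infty\le\|m-m^*\|_{L^2}$. So the likelihood is at least $\exp(-N_y\zeta^2/(2\sigma^2))$ on the ball $V=\{\|m-m^*\|_{L^2}\le\zeta\}$. On the set in the statement it is at most $\exp(-2N_y\zeta^2/\sigma^2)$. It therefore suffices to prove $\nu_0(V)\ge\exp(-(M/\zeta)^{C_1})$.

Let $\Pi$ be the orthogonal projection onto the modes with $|k|>N$. Cutting $m^*$ off in layers of width $c\zeta^2/M$ along the cell faces gives a function within $\zeta/8$ of $m^*$ in $L^2$, with gradient at most $CM/\zeta^2$. Thus
\[
\|\Pi m^*\|_{L^2}\le\zeta/8+CM/(\zeta^2N),\qquad\mathbb E_{\nu_0}\|\Pi m\|_{L^2}^2\le CN^{d-2\alpha}.
\]
Take $N$ to be a large fixed power of $M/\zeta$. Then $\|\Pi m^*\|_{L^2}\le\zeta/4$, and $\|\Pi m\|_{L^2}\le\zeta/4$ with prior probability at least $1/2$.

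The remaining $n_0\le(N+1)^d$ coefficients of $m$ are independent of each other and of $\Pi m$. Their variances lie between $cN^{-2\alpha}$ and $C$. The corresponding coefficients of $m^*$ lie in $[-1,1]$. Each coefficient of $m$ is thus within $\zeta/(2\sqrt{n_0})$ of that of $m^*$ with probability at least $c\zeta n_0^{-1/2}\exp(-CN^{2\alpha})$. All these events together imply $m\in V$. Multiplying their probabilities gives the bound.
\end{proof}

For the lower bounds in Theorem~\ref{thm:main}, set
\[
\gamma=1/(2C_1+2),\qquad M=\lceil\sigma^{-\gamma}\rceil,\qquad n\le\exp(\sigma^{-\gamma/2}),
\]
where $n$ is the budget of solves. Note that $2\gamma C_1<1<2-2\gamma$. Hence, for small $\sigma$ and every $\zeta\in[\sigma^\gamma/(4b),1/4]$,
\begin{equation}\label{eq:small}
(n+1)p_M\le\tfrac1{10},\qquad\exp\big((M/\zeta)^{C_1}-\zeta^2/\sigma^2\big)\le\tfrac1{10}.
\end{equation}

\subsection{Methods with few cycles}
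We build a reaction term with $T=I+1$ layers. Each layer acts only when the state is high enough, and reaching that height requires knowing the previous layer.

\textit{Construction.} Put $h_i=b^{-i}$, $v_0=0$ and $v_i=h_1+\cdots+h_i$. Let $g_1\equiv1$. For $1\le i<T$, let $g_{i+1}$ be zero on $(-\infty,v_i-h_i/2]$, one on $[v_i,\infty)$, and affine in between.

For $\mathbf s\in\{-1,1\}^T$ put $\xi(\mathbf s)=\sum_i s_i3^{-i}$. If $s_i\ne s_i'$, then $|\xi(\mathbf s)-\xi(\mathbf s')|\ge3^{-i}$, as one sees from the first index at which the vectors differ. So there are $(2\cdot3^i)$-Lipschitz functions $\omega_i:[-1,1]\to[-1,1]$ with $\omega_i(\xi(\mathbf s))=s_i$ for all $\mathbf s$.

Let $s_1,\ldots,s_T$ be independent random sign fields. Define
\[
f_i(x,\xi,v)=\sum_{j=1}^ih_j\,s_j(x)\,\omega_j(\xi)\,g_j(v),\qquad0\le i\le T.
\]
The reaction term is $(f_T(x,\xi,u^{(1)}),0)$. The second species vanishes, and we omit it. The intervals on which the $g_j$ vary are disjoint, so each $f_i$ is $(2/b)$-Lipschitz in $v$. It is $6/(b-3)$-Lipschitz in $\xi$, and $|f_i|\le v_i\le1$. Since $2/b+6/(b-3)\le\lambda$, the reaction term belongs to $\mathfrak F$.

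For $m^*(x)=\xi(s_1(x),\ldots,s_T(x))$ we have $f_T(x,m^*(x),v_T)=v_T$. By uniqueness, $u(m^*)\equiv v_T$.

\textit{One layer per cycle.} Let $u_i(m)$ be the solution with reaction term $f_i$. It depends only on $m$ and $s_1,\ldots,s_i$, and $|u_i|\le v_i$. Put $w_i=\omega_i([m])\,g_i(u_{i-1}(m))$. Then
\[
u_i-u_{i-1}=\K\big(f_i(\cdot,[m],u_i)-f_i(\cdot,[m],u_{i-1})\big)+h_i\K(s_iw_i).
\]
As $\K$ has norm one on $L^\infty$, this gives $\|u_i-u_{i-1}\|_\infty\le2h_i\|\K(s_iw_i)\|_\infty$.

Call $m$ \textit{$i$-quiet} if $\|\K(s_iw_i)\|_\infty\le1/4$. For such $m$ we have $u_i\le v_i-h_i/2$, so $g_j(u_i)=0$ for all $j>i$. Thus $u_i$ solves the full equation, and
\begin{equation}\label{eq:quiet}
u(m)=u_i(m)\le v_i-h_i/2\qquad\text{if $m$ is $i$-quiet.}
\end{equation}

Consider a method with at most $n$ solves in $I$ cycles. We may assume that it is defined, and respects these budgets, for arbitrary answers. Simulate it by answering every query $m$ in cycle $i$ with $u_i(m)$, for $1\le i\le I$. Regard its output as a single query in cycle $T$.

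In this simulation, the queries of cycle $i$ and their functions $w_i$ depend only on the random seed and on $s_1,\ldots,s_{i-1}$. Apply Lemma~\ref{lem:cancel} conditionally on these variables, and take a union bound. With probability at least $1-(n+1)p_M$, every query in every cycle $i$ is $i$-quiet. On this event, \eqref{eq:quiet} and induction on $i$ show that the simulation coincides with the real run.

\textit{Proof of Theorem~\ref{thm:main}(ii).} Take $I=\lfloor\gamma\log_b(1/\sigma)\rfloor$, $y_0=v_T$ and $\zeta=h_T/4\ge\sigma^\gamma/(4b)$. The data $y=(y_0,\ldots,y_0)=\G(m^*)$ do not depend on the sign fields. Let $A=\{m:\max u(m)\le y_0-2\zeta\}$. By \eqref{eq:small} and \eqref{eq:quiet}, the output lies in $A$ with probability at least $9/10$, averaged over the sign fields. Fix sign fields for which this bound holds over the seed alone. By Lemma~\ref{lem:conc} and \eqref{eq:small}, $\nu(A)\le1/10$. So the method does not succeed. This proves (ii) for any $c\le\min\{\gamma/2,\gamma/\log b\}$. \hfill$\Box$

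\textit{The term $b^{-I}$ in Theorem~\ref{thm:minimax}.} Given a deterministic method, choose $M$ so large that $np_M<1$. By the same simulation, there are $s_1,\ldots,s_I$ for which all queries are quiet. The answers, and hence the surrogate, are then the same for every $s_T$. Fix $s_T$ and its $m^*$, so that $u(m^*)\equiv v_T$. If $s_T$ is replaced by $-s_T$ while $m^*$ is kept, the reaction term at $m^*$ is at most $v_{T-1}$. The solution is then at most $v_{T-1}$ as well. The surrogate therefore has error at least $h_T/2=b^{-I-1}/2$ for one of the two equations. \hfill$\Box$

\subsection{Methods without full states}
We prove Theorem~\ref{thm:main}(iii). For a random sign field $s$, take
\[
f^{(1)}=\min\big\{1,\lambda\,(u^{(2)}-\lambda/2)_+\big\},\qquad f^{(2)}=\lambda\,s(x)\,\xi .
\]
This reaction term belongs to $\mathfrak F$, and $u^{(2)}(m)=\lambda\K(s[m])$. For $m^*=s$ we obtain $u^{(2)}\equiv\lambda$ and $u^{(1)}\equiv y_0:=\lambda^2/2$. We use the data $y=(y_0,\ldots,y_0)$.

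Suppose $\|\K(s[m])\|_\infty\le1/4$ and $\|m'-m\|_{L^2}\le1/(4c_d)$. Then $u^{(2)}(m')\le\lambda/2$, and so $u^{(1)}(m')\equiv0$. The solve at such an $m$ returns the zero map.

Simulate the method with the zero map as every answer. Its queries and output are then independent of $s$. By Lemma~\ref{lem:cancel} and \eqref{eq:small}, with probability at least $9/10$ all of them satisfy $\|\K(s[m])\|_\infty\le1/4$. On this event the simulation is the real run, and the output lies in $A=\{m:\max u^{(1)}(m)\le0\}$. Fix $s$ for which this has probability at least $9/10$ over the seed. Lemma~\ref{lem:conc} with $\zeta=\lambda^2/4$ gives $\nu(A)\le1/10$ for small $\sigma$. So the method does not succeed. \hfill$\Box$

\subsection{The term $n^{-1/3}$ in Theorem~\ref{thm:minimax}}
Run a deterministic method on $f=\frac\lambda2(\xi,|\xi|)$. Let $z_1,\ldots,z_n$ be the resulting local states, repeating one if fewer than $n$ solves are made and adding a solve if none is. For $z\in[-1,1]\times\R^2$ define
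\[
\varphi(x,z)=\min\big\{1,\min_j|z-z_j(x)|\big\},\qquad\widetilde f=f+\tfrac\lambda2(\varphi,0).
\]
Both reaction terms belong to $\mathfrak F$, and they give the same answers to all queries. Let $u,\widetilde u$ be their solutions for an input with $|m|\le1$. Integrating the difference of the first equations gives
\[
\|\widetilde u-u\|_\infty\ge\frac\lambda2\int_\Omega\varphi(x,m,\widetilde u)\,dx\ge\frac\lambda2\int_\Omega\varphi(x,m,u)\,dx-\frac\lambda2\|\widetilde u-u\|_\infty .
\]
It remains to find $m$ with $\int_\Omega\varphi(x,m,u)\,dx\ge cn^{-1/3}$.

Cut $\Omega$ into three equal slabs $\Omega_1,\Omega_2,\Omega_3$ along the first coordinate. The one-dimensional Neumann Green's function of $1-\partial^2$ is at least $1/\sinh1$. Hence $k_i=\K\mathbf 1_{\Omega_i}\ge1/(3\sinh1)$. Let $m=\xi_i$ on $\Omega_i$, where $(\xi_1,\xi_2,\xi_3)$ is uniform on $[0,1]\times[-1,0]\times[0,1]$. Then
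\[
u=\tfrac\lambda2\big(k_1\xi_1(1,1)+k_2\xi_2(1,-1)+k_3\xi_3(1,1)\big).
\]
For $x\in\Omega_3$, the map $(\xi_1,\xi_2,\xi_3)\mapsto(m(x),u(x))$ is linear, with determinant of modulus $\lambda^2k_1k_2/2\ge c$. So $(m(x),u(x))$ has a uniformly bounded density on $\R^3$. It lies within distance $r$ of some $z_j(x)$ with probability at most $Cnr^3$. Taking $r$ to be a small multiple of $n^{-1/3}$ gives $\mathbb E\varphi(x,m,u)\ge cn^{-1/3}$. Integrating over $\Omega_3$ yields the required input. The surrogate is the same for $f$ and $\widetilde f$, so its error is at least $cn^{-1/3}$ for one of them. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{ABW} B. Adcock, S. Brugiapaglia and X. Wang, \textit{Into the danger zone: stable extrapolation in high-dimensional function and operator learning}, arXiv:2609.36709, 2026.
\bibitem{BH} M. Bebendorf and W. Hackbusch, \textit{Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math., 95 (2003).
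\bibitem{BHT} N. Boull\'e, D. Halikias and A. Townsend, \textit{Elliptic PDE learning is provably data-efficient}, Proc. Natl. Acad. Sci. USA, 120 (2023).
\bibitem{BFN} S. Brugiapaglia, N. R. Franco and N. H. Nelsen, \textit{A short tour of operator learning theory: convergence rates, statistical limits, and open questions}, arXiv:2603.00819, 2026.
\bibitem{Cleary} E. Cleary, A. Garbuno-Inigo, S. Lan, T. Schneider and A. M. Stuart, \textit{Calibrate, emulate, sample}, J. Comput. Phys., 424 (2021).
\bibitem{Conrad} P. R. Conrad, Y. M. Marzouk, N. S. Pillai and A. Smith, \textit{Accelerating asymptotically exact MCMC for computationally intensive models via local approximations}, J. Amer. Statist. Assoc., 111 (2016).
\bibitem{GO} E. Gallmeier and S. E. Otto, \textit{Efficient approximation of structured linear operators using randomized one-sided queries}, arXiv:2610.07513, 2026.
\bibitem{GYZ} Z. Gao, L. Yan and T. Zhou, \textit{Adaptive operator learning for infinite-dimensional Bayesian inverse problems}, arXiv:2310.17844, 2023.
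\bibitem{GW} W. R. Gilks and P. Wild, \textit{Adaptive rejection sampling for Gibbs sampling}, J. Roy. Statist. Soc. Ser. C, 41 (1992).
\bibitem{Jiao} A. Jiao, H. He, R. Ranade, J. Pathak and L. Lu, \textit{One-shot learning for solution operators of partial differential equations}, arXiv:2104.05512, 2021.
\bibitem{KK} M. Kearns and D. Koller, \textit{Efficient reinforcement learning in factored MDPs}, in Proc. IJCAI, 1999.
\bibitem{KO} T. Kirchdoerfer and M. Ortiz, \textit{Data-driven computational mechanics}, Comput. Methods Appl. Mech. Engrg., 304 (2016).
\bibitem{KLM} N. B. Kovachki, S. Lanthaler and H. Mhaskar, \textit{Data complexity estimates for operator learning}, arXiv:2405.15992, 2024.
\bibitem{KP} S. R. Kulkarni and S. E. Posner, \textit{Rates of convergence of nearest neighbor estimation under arbitrary sampling}, IEEE Trans. Inform. Theory, 41 (1995).
\bibitem{LM} J. Li and Y. M. Marzouk, \textit{Adaptive construction of surrogates for the Bayesian solution of inverse problems}, SIAM J. Sci. Comput., 36 (2014).
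\bibitem{Lu} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis, \textit{Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators}, Nat. Mach. Intell., 3 (2021).
\bibitem{Nem} A. Nemirovski, \textit{On parallel complexity of nonsmooth convex optimization}, J. Complexity, 10 (1994).
\bibitem{Novak} E. Novak, \textit{On the power of adaption}, J. Complexity, 12 (1996).
\bibitem{RDH} A. G. Roberts, M. C. Dietze and J. H. Huggins, \textit{Surrogate-based Bayesian inference: uncertainty quantification and active learning}, arXiv:2603.13646, 2026.
\bibitem{SO} F. Sch\"afer and H. Owhadi, \textit{Sparse recovery of elliptic solvers from matrix-vector products}, arXiv:2110.05351, 2021.
\bibitem{Stuart} A. M. Stuart, \textit{Inverse problems: a Bayesian perspective}, Acta Numer., 19 (2010).
\bibitem{Wang} Y. Wang, X. Wang, K. Tang, X. Wan, T. Zhou and C. Yang, \textit{Deep adaptive dimension reduction for Bayesian inference in inverse problems}, arXiv:2605.29373, 2026.
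\end{thebibliography}
\end{document}
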